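\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{\small\bf HYSTERESIS IN A CRITICAL GATED PROCESSOR SHARING\\
QUEUE WITH PERIODIC ARRIVALS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a critically loaded queue that admits waiting jobs in batches and
serves each batch by processor sharing. Gromoll and Kochalski showed that at a
constant arrival rate, the fluid limit follows an orbit determined by the
workload. We ask how much of this conclusion survives when the rate is smooth,
positive, and periodic on the fluid time scale, assuming finite variances, an
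atomless service distribution, and an empty start. For an open dense set of
rates it fails, even on diffusion scale and after averaging in time: the
number of jobs in service depends on the past of the limiting Brownian
workload, and not only on its present value. For generic rates, we identify
the time-averaged limit of the measure valued state as a hysteresis functional
of the Brownian path. The workload still determines the mean number in service
up to a factor of two, and we construct examples showing that two is best
possible. We also find the best factor for the total queue length.
\end{abstract}

\section{Introduction}

A server working under gated processor sharing divides its effort equally
among the jobs of one batch. Jobs that arrive in the meantime are held back,
and when the batch is finished they are all admitted as the next one. The
duration of each batch fixes the size of its successor, so the server runs on
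a clock of its own. This article concerns what happens when the arrivals also
follow a clock, such as a daily pattern of demand.

Early work on the policy, by Rege and Sengupta \cite{RS} and by Avi-Itzhak and
Halfin \cite{AH}, treats Poisson arrivals with a limit on the batch size. The
work closest to ours is that of Gromoll and Kochalski \cite{GK}. For
asymptotically linear, critical input, they prove that the measure valued
state has a fluid limit, which after one batch enters a periodic orbit
determined by the workload. They propose that a heavy traffic limit should be
a diffusion on the set of orbits, combined with averaging along each orbit.

The value of such a result lies in the reduction of the long-run state to one
number. In the state space collapse method of Bramson \cite{Br} and Williams
\cite{Wi}, applied to ordinary processor sharing by Gromoll \cite{Gr}, this
reduction makes the limiting state a function of the Brownian workload. For
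certain polling systems, whose fluid models oscillate, Coffman, Puhalskii, and
Reiman \cite{CPR} and Jennings \cite{Je} prove the same for time averages.

Periodic arrivals have been considered in heavy traffic by Falin \cite{Fa},
with a fixed period, and by Whitt \cite{Wh}, with a period on the diffusion
time scale. We put the period on the fluid scale, where it is comparable to
the duration of a batch. The batch start times then follow a circle map.
Nagatani \cite{Na} has used circle maps for elevators with periodic inflow,
and Perry and Whitt \cite{PW} have found a queueing fluid model with
coexisting attractors. We do not know of an earlier heavy traffic limit in
which the history of the workload chooses among several attractors.

Our purpose is to find how far the classification of orbits in \cite{GK}
extends to smooth positive periodic rates. Throughout, the load is exactly
critical, variances are finite, service times have no atoms, and the system
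starts empty. The workload minus its periodic part then converges to a
reflected Brownian motion $V$. One might expect noise to erase the difference
between fluid orbits with the same workload. We show that it does not. The
queue follows an attracting orbit until the motion of $V$ destroys it, and
then moves to another, where it remains when $V$ retraces its steps. Theorem
\ref{t.limit} gives the resulting limit for time averages, at all workloads if
the rate is generic. Theorem \ref{t.generic} shows that for each $n$ and an
open dense set of rates, the limiting mean number in service takes at least
$n$ values at each workload in some interval. In particular, arbitrarily small
perturbations of a constant rate destroy the reduction to one number. Theorem
\ref{t.sharp} gives the sharp substitute. The workload determines the mean
number in service within a factor of two, and the mean queue length within an
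explicit factor that is unbounded over service distributions.

The proofs use classical facts about circle maps \cite{Ar,He,KH}. The switching
rule is a relay of the kind studied by Krasnosel'skii and Pokrovskii
\cite{KP}, and its appearance under slow forcing is familiar for differential
equations; see Berglund and Gentz \cite{BG}. Here the slow parameter is
Brownian, is generated by the same randomness as the fast motion, and may
cross infinitely many bifurcations in finite time. Monotonicity controls most
of this, but it cannot prevent the queue from following a repelling orbit. We
exclude that by solving an unstable recursion backwards, an idea used for
stochastic approximation by Brandi\`ere and Duflo \cite{BD}; see also Pemantle
\cite{Pe}.

\subsection{Notation}

We follow the notation of \cite{GK}. The identity on $\R_+=[0,\infty)$ is
$\chi$, and $\langle f,\zeta\rangle=\int f\,d\zeta$. The space $\mathcal M_1$
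consists of the finite measures on $\R_+$ with finite first moment.
Convergence in it means weak convergence together with convergence of first
moments. Put $F_\zeta(y)=\langle\chi\wedge y,\zeta\rangle$. For
$0\le s<\langle\chi,\zeta\rangle$, let $\Psi(\zeta,s)$ be the translate of
$\zeta$ by $-F_\zeta^{-1}(s)$, restricted to $(0,\infty)$, and let
$\Psi(\zeta,s)=0$ for larger $s$. This is what remains of a batch $\zeta$
after $s$ units of processor sharing. Its first moment is
$(\langle\chi,\zeta\rangle-s)^+$.

We write $f^j$ for the $j$th iterate of a map, $\|\cdot\|$ for the supremum
norm, and $\Rightarrow$ for convergence in distribution, in the Skorohod
topology for processes. Fractions $p/q$ are positive and in lowest terms, and
$B$ is a standard Brownian motion.

\section{Model and main results}

We describe the queue, then its fluid paths and their periodic orbits, and
finally the scaling under which the results hold.

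\subsection{Stochastic model}

Let $\{u_i\}$ and $\{v_i\}$ be independent i.i.d.\ sequences of positive
random variables, both with mean $1/\alpha$ and finite variance. The law $\nu$
of the service times $v_i$ has no atoms. Put
\[
N(z)=\max\{n:u_1+\dots+u_n\le z\},\qquad
\varsigma^2=\alpha(\operatorname{Var}u_1+\operatorname{Var}v_1)>0 .
\]
Let $\mathscr L$ be the set of positive $C^\infty$ functions $\lambda$ on $\R$
with period one and $\int_0^1\lambda=1$. We call these \emph{rates}. With the
$C^\infty$ topology, $\mathscr L$ is a Baire space. Given a rate $\lambda$ and
a period $r\ge1$, the number of arrivals by time $t$ is
\[
E(t)=N(r\Lambda(t/r)),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds .
\]
For example, exponential $u_i$ give Poisson arrivals of intensity
$\alpha\lambda(t/r)$.

The system starts empty. Let $\mathcal E(t)=\sum_{i\le E(t)}\delta_{v_i}$ and
$X(t)=\langle\chi,\mathcal E(t)\rangle-t$, so that the workload is
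$W(t)=X(t)-\inf_{s\le t}X(s)$. Batch start times and profiles are given by
$\beta_0=0$, $\mathcal B_0=0$, and
\[
\beta_{k+1}=\inf\{s\ge\beta_k+W(\beta_k):W(s)>0\},\qquad
\mathcal B_{k+1}=\mathcal E(\beta_{k+1})-\mathcal E(\beta_k).
\]
For $t\in[\beta_k,\beta_{k+1})$, the jobs in service and the waiting jobs are
described by
\[
\sigma(t)=\Psi(\mathcal B_k,t-\beta_k),\qquad
\mu(t)=\mathcal E(t)-\mathcal E(\beta_k).
\]

\subsection{Fluid model}\label{s.fluid}

Define
\[
a(t)=\Lambda(t)-t-\min_s(\Lambda(s)-s),\qquad f_w(x)=x+a(x)+w .
\]
Then $a$ has period one and minimum zero, $f_w'=\lambda$, and
$f_w(x+1)=f_w(x)+1$. For a \emph{level} $w>0$ and $x\in\R$, put $x_j=f_w^j(x)$
and $L_j=x_{j+1}-x_j$. The fluid path at level $w$ with a batch starting at
$x$ is
\[
\Phi_{w,x}(t)=\bigl(\Psi(\alpha L_j\nu,t-x_j),\
\alpha(\Lambda(t)-\Lambda(x_j))\nu\bigr),\qquad t\in[x_j,x_{j+1}).
\]
Its total workload is $f_w(t)-t=w+a(t)$, with time average $w+\bar a$, where
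$\bar a=\int_0^1a$. For $\lambda\equiv1$ these are the orbits of \cite{GK}.

The rotation number $\rho(w)=\lim_n f_w^n(x)/n$ does not depend on $x$ and is
continuous and nondecreasing in $w$. It equals $p/q$ exactly when
$f_w^q(x)=x+p$ for some $x$, and then every orbit modulo one is asymptotic to
a periodic orbit. If it is irrational, then $f_w$ is uniquely ergodic modulo
one. See \cite[Chapter 11]{KH} for these facts. In our case $\rho(0)=0$ and
$\rho(w)\ge w$.

\textbf{Locking intervals.} Fix $p/q$. Since $\partial_wf_w^q\ge1$, there is a
unique number $g(x)$ with $f_{g(x)}^q(x)=x+p$. The function $g$ is smooth,
positive, and of period one. Monotonicity in $w$ and implicit differentiation
give
\begin{equation}\label{e.signs}
\begin{aligned}
\operatorname{sgn}\bigl(f_w^q(x)-x-p\bigr)&=\operatorname{sgn}(w-g(x)),\\
\operatorname{sgn}\bigl((f_w^q)'(x)-1\bigr)&=-\operatorname{sgn}g'(x)
\quad\text{if }w=g(x).
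\end{aligned}
\end{equation}
The range of $g$ is the \emph{locking interval} $I_{p/q}=\rho^{-1}(p/q)$.

Put $T(x)=f_{g(x)}(x)$. Then $g\circ T=g$, so $T^q(x)=x+p$. As $T$ is smooth
and commutes with integer translations, it is an increasing diffeomorphism. So
is
\[
\Theta=\sum_{j=0}^{q-1}T^j,\qquad\text{which satisfies}\qquad
\Theta(T^j(x)+i)=\Theta(x)+jp+iq .
\]
Since $p$ and $q$ are coprime, $O(\theta)=\Theta^{-1}(\theta+\Z)$ is the lift
of a single periodic orbit. Its level is $\gamma(\theta)=g(\Theta^{-1}(\theta))$.
Thus the periodic orbits with rotation number $p/q$ are labeled by
$\theta\in\R/\Z$, and the smooth function $\gamma$ records their levels. An
orbit attracts if $\gamma'(\theta)>0$ and repels if $\gamma'(\theta)<0$.

Call $I_{p/q}$ \emph{regular} if it is a single point, or if on $\R/\Z$ the
function $\gamma$ has finitely many critical points, one global minimizer
$\theta_-$, and one global maximizer $\theta_+$. In the second case choose
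representatives with $\theta_-<\theta_+<\theta_-+1$, and call
$[\theta_-,\theta_+]$ the \emph{rising arc}. A \emph{branch} is a maximal
nondegenerate subinterval $[c,d]$ of the rising arc on which $\gamma$
increases. We order the branches from left to right. A rate is regular if all
its locking intervals are.

\textbf{Averages.} An \emph{observable} $G$ is either a bounded continuous
function on $\mathcal M_1^2$, or the number in service
$S(\sigma,\mu)=\langle1,\sigma\rangle$, or the queue length
$Z(\sigma,\mu)=\langle1,\sigma+\mu\rangle$. Define
\[
\bar G(w,x)=\lim_{M\to\infty}\frac1M\int_x^{x+M}G(\Phi_{w,x}(t))\,dt,\qquad
D(w,x)=\lim_{n\to\infty}\frac{\sum_{j=0}^{n-1}L_j^2}{\sum_{j=0}^{n-1}L_j}.
\]
Lemma \ref{l.averages} shows that these limits exist and that, with
$\kappa=\alpha\E[v_1\wedge v_2]\in(0,1)$,
\begin{equation}\label{e.means}
\bar S=\alpha\kappa D,\qquad
\bar Z=\alpha(w+\bar a)+\alpha(\kappa-\tfrac12)D .
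\end{equation}

\subsection{Sequence of models and main results}

Fix $\lambda\in\mathscr L$, let $r\to\infty$, and mark the objects of the
$r$th model with a superscript.

\textbf{Scaling.} Put $\bar W^r(t)=r^{-1}W^r(rt)$, and define
$\bar{\mathcal E}^r$, $\bar\sigma^r$, $\bar\mu^r$ in the same way. Let
$\bar\beta_k^r=\beta_k^r/r$, and let $\bar\beta^r(t)$ be the last of these
times not exceeding $t$. On diffusion scale, put
\[
V^r(t)=(\bar W^r(rt)-a(rt))^+,\qquad
G^r(t)=G(\bar\sigma^r(rt),\bar\mu^r(rt)).
\]
As long as $V^r$ stays positive there is no idling, and the start times
satisfy exactly
\begin{equation}\label{e.recursion}
\bar\beta^r_{k+1}=f_{V^r(\bar\beta_k^r/r)}(\bar\beta_k^r).
\end{equation}

\begin{prop}\label{p.workload}
As $r\to\infty$, $V^r\Rightarrow V$, where $V$ has the law of $\varsigma|B|$.
\end{prop}

\textbf{Selection rule.} Let $(\tau,\tau')$ be a maximal time interval during
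which $V$ is in the interior of a regular locking interval $I$. The
\emph{current branch} is initially the first one if $V(\tau)=\min I$, and the
last one if $V(\tau)=\max I$. A current branch $[c,d]$ changes only in the
following two ways.
\begin{itemize}
\item When $V$ reaches $\gamma(d)$, switch to the nearest branch $[c',d']$ to
the right with $\gamma(d')>\gamma(d)$.
\item When $V$ reaches $\gamma(c)$, switch to the nearest branch $[c',d']$ to
the left with $\gamma(c')<\gamma(c)$.
\end{itemize}
At a switch $\gamma(c')<V<\gamma(d')$, so switches do not accumulate. Let
$\theta(t)$ be the point of the current branch with $\gamma(\theta(t))=V(t)$.

Set $G^*(t)=\bar G(V(t),x)$ and $D^*(t)=D(V(t),x)$, where $x\in O(\theta(t))$
if $\theta(t)$ has just been defined, and $x$ is arbitrary if $\rho(V(t))$ is
irrational. In the remaining cases set both equal to zero.

\begin{thm}\label{t.limit}
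Let $\lambda\in\mathscr L$, let $G$ be an observable, and let $\psi$ be a
bounded continuous function on $\R_+$ that vanishes on every irregular locking
interval. Then
\[
\Bigl(V^r,\int_0^\cdot\psi(V^r(t))G^r(t)\,dt\Bigr)\Rightarrow
\Bigl(V,\int_0^\cdot\psi(V(t))G^*(t)\,dt\Bigr).
\]
The regular rates, for which one may take $\psi\equiv1$, contain a dense
$G_\delta$ subset of $\mathscr L$.
\end{thm}

Let $J$ be a nonempty open subinterval of a regular locking interval. We say
that $\lambda$ has \emph{$n$-fold hysteresis} on $J$ if there are continuous
functions $D_1,\dots,D_n$ on $J$, distinct at every point, such that
\[
P\bigl(V(t)\in H,\ D^*(t)=D_i(V(t))\bigr)>0
\]
for every $i$, every $t>0$, and every Borel set $H\subset J$ of positive
Lebesgue measure. By \eqref{e.means}, each $D_i$ gives a value of $S^*$ and a
value of $Z^*$ at every level in $J$.

\begin{thm}\label{t.generic}
For each $n\ge2$, the rates having $n$-fold hysteresis on some interval
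contain an open dense subset of $\mathscr L$. For such a rate there is no
Borel function $z$ for which
\begin{equation}\label{e.collapse}
\Bigl(V^r,\int_0^\cdot S^r(t)\,dt\Bigr)\Rightarrow
\Bigl(V,\int_0^\cdot z(V(t))\,dt\Bigr),
\end{equation}
even along a subsequence. If $\kappa\ne1/2$, the same holds with $Z^r$ in
place of $S^r$.
\end{thm}

Intersecting over $n$ shows that for a generic rate, there is no bound on the
number of limiting values of $S^*$ at one level. The next result says exactly
how far apart these values can be.

\begin{thm}\label{t.sharp}
Let $K=\max\{4\kappa/(1+2\kappa),\,(1+2\kappa)/(4\kappa)\}$.
\begin{enumerate}
\item[(i)] For all $\lambda\in\mathscr L$, $w>0$, and $x,x'\in\R$,
\[
\bar S(w,x)\le2\bar S(w,x'),\qquad \bar Z(w,x)\le K\bar Z(w,x').
\]
\item[(ii)] For every $\varepsilon>0$, some regular rate has two-fold
hysteresis on an interval throughout which the ratio of the larger to the
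smaller value exceeds $2-\varepsilon$ for $S^*$ and $K-\varepsilon$ for $Z^*$.
\end{enumerate}
\end{thm}

Exponential service has $\kappa=1/2$ and $K=1$. On the other hand $\kappa$ can
be arbitrarily small, for instance for lognormal service, so no factor works
for all $\nu$. We make no claim about the limit inside irregular locking
intervals.

Sections 3--5 prove the convergence. Section 6 constructs the rates, including
one in closed form, and completes the proofs of the three theorems.

\section{Preliminary observations}

Let $A(z)=\sum_{i\le N(z)}v_i-z$. We use the functional central limit theorem
for renewal reward processes, which gives
$m^{-1/2}A(m\,\cdot)\Rightarrow\varsigma B$ as $m\to\infty$.

\medskip
\textbf{Proof of Proposition \ref{p.workload}.} The processes
$\hat A^r(t)=r^{-1}A(r\Lambda(rt))$ converge to $\varsigma B$, because
$\Lambda(rt)/r\to t$ uniformly. The definition of the workload gives
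\[
\bar W^r(rt)-a(rt)=\hat A^r(t)-\inf_{s\le t}\bigl(\hat A^r(s)+a(rs)\bigr).
\]
Now $a(r\,\cdot)$ is nonnegative and has a zero in every closed interval of
length $1/r$. Hence $V^r(t)$ differs from
$\hat A^r(t)-\inf_{s\le t}\hat A^r(s)$ by at most the largest oscillation of
$\hat A^r$ over subintervals of $[0,t]$ of length at most $1/r$. This tends to
zero in probability, and the continuous mapping theorem applies. \done

The first lemma restarts the input at an integer fluid time.

\begin{lem}\label{l.restart}
Let $t_r\ge0$ be deterministic integers. Let $\mathscr G_r$ be generated by
the sequence $(u_i,v_i)$ stopped at $N(rt_r)+1$, and put
\[
Y^r(s)=r^{-1/2}\bigl(A(rt_r+r\Lambda(s))-A(rt_r)\bigr),\qquad s\ge0.
\]
\begin{enumerate}
\item[(i)] There is a constant $C$ with $\E\sup_{s\le M}|Y^r(s)|\le C\sqrt M$
for all $r,M\ge1$.
\item[(ii)] There are processes $\tilde Y^r$, independent of $\mathscr G_r$,
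such that $\tilde Y^r\Rightarrow\varsigma B\circ\Lambda$ and
$Y^r-\tilde Y^r\to0$ locally uniformly in probability.
\item[(iii)] $\bar{\mathcal E}^r(t_r+\cdot)-\bar{\mathcal E}^r(t_r)\to
\alpha\Lambda(\cdot)\nu$ in $\mathcal M_1$, locally uniformly in probability.
\end{enumerate}
\end{lem}

\textbf{Proof.} Since $n=N(rt_r)+1$ is a stopping time, the sequence
$(u_i',v_i')=(u_{n+i},v_{n+i})$ is a copy of the original that is independent
of $\mathscr G_r$. Define $N'$ and $A'$ from it. The overshoot
$R=u_1+\dots+u_n-rt_r$ satisfies $\E R\le\alpha\E u_1^2$ by Lorden's
inequality \cite{Lo}, and $v_n$ has law $\nu$. For $z\ge0$,
\begin{gather*}
\bigl|A(rt_r+z)-A(rt_r)-A'((z-R)^+)\bigr|\le R+v_n,\\
|A'(z)|\le\Bigl|\sum_{i\le N'(z)}(v_i'-u_i')\Bigr|+u'_{N'(z)+1}.
\end{gather*}
Doob's inequality and Wald's identities, applied at $N'(m)+1$, give
$\E\sup_{z\le m}A'(z)^2=O(m)$ for $m\ge1$. This proves (i). For (ii), take
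$\tilde Y^r(s)=r^{-1/2}A'(r\Lambda(s))$. The time shift $R/r$ is negligible
because the limit is continuous. For (iii), apply the functional law of large
numbers to $r^{-1}\sum_{i\le N'(rz)}f(v_i')$, for $f=\chi$ and for $f$ in a
countable convergence determining family. The shift and the single job $v_n$
are again negligible. \done

\begin{lem}\label{l.psi}
If $\zeta_n\to\zeta$ in $\mathcal M_1$, $\zeta$ has no atoms, and
$s_n\to s<\langle\chi,\zeta\rangle$ in $\R_+$, then
$\Psi(\zeta_n,s_n)\to\Psi(\zeta,s)$.
\end{lem}

\textbf{Proof.} By \cite[Lemma 3.2]{GK}, these hypotheses imply that
$y_n=F_{\zeta_n}^{-1}(s_n)$ converges to $y=F_\zeta^{-1}(s)$. For bounded
continuous $f$, the functions $f(\cdot-y_n)1_{(y_n,\infty)}$ are uniformly
bounded and converge locally uniformly off the $\zeta$-null set $\{y\}$. This
gives weak convergence. The first moments
$(\langle\chi,\zeta_n\rangle-s_n)^+$ converge as well. \done

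\begin{lem}\label{l.averages}
The limits $\bar G(w,x)$ and $D(w,x)$ exist and satisfy \eqref{e.means}.
Suppose that $\mathscr X=\R$ and $\rho(w)$ is irrational, or that
$\mathscr X=O(\theta)$ is an orbit of level $w$. Then $\bar G(w,\cdot)$ is
constant on $\mathscr X$, and
\[
\lim_{M\to\infty}\ \sup_{x\in\mathscr X}\ \sup_{x\le y\le f_w(x)}
\Bigl|\frac1M\int_y^{y+M}G(\Phi_{w,x}(t))\,dt-\bar G(w,x)\Bigr|=0 .
\]
\end{lem}

\textbf{Proof.} On fluid paths of level $w$ we have
$S\le Z\le2\alpha(w+\|a\|)$, so every observable is bounded there. By Lemma
\ref{l.psi}, the integral of $G(\Phi_{w,x})$ over $[x,f_w(x))$ is a continuous
periodic function of $x$. So is $f_w(x)-x$, and $\bar G$ is the ratio of the
Birkhoff averages of these two functions. The averages converge because orbits
are asymptotically periodic or the map is uniquely ergodic. In the latter case
they converge uniformly to constants, and this is also true on a single
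periodic orbit. The same reasoning applies to $D$.

Consider a batch of duration $L$. At the moment $s=F_{\alpha L\nu}(y)$ its
mass is $\alpha L\nu(y,\infty)$, and $ds=\alpha L\nu(y,\infty)\,dy$. So the
integral of $S$ over the batch is
\[
\alpha^2L^2\int_0^\infty\nu(y,\infty)^2\,dy=\alpha\kappa L^2 .
\]
The work in service decreases linearly from $L$ to $0$ in each batch, so its
time average is $D/2$. The waiting work therefore has time average
\begin{equation}\label{e.waiting}
w+\bar a-D/2\ge0 .
\end{equation}
The waiting mass is $\alpha$ times the waiting work, and \eqref{e.means}
follows. \done

\section{Escape from repelling orbits}

When the level enters a locking interval, an attracting and a repelling orbit
are created together. We must show that the start times do not follow the
repelling one. The reason is that to do so, they would have to anticipate the
input.

Fix $p/q$, and let $J\subset I_{p/q}$ be a compact interval containing no
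critical value of $\gamma$. For $w\in J$, let
$\mathscr R_w=\{x:g(x)=w,\ g'(x)<0\}$. This set is invariant under $f_w$ and
under integer translations.

\begin{prop}\label{p.escape}
There is $\eta>0$ with the following property. Given deterministic integers
$t_r\ge0$, put $w_r=V^r(t_r/r)$ and $n_r=\lfloor r^{1/4}\rfloor$. Let
$\Gamma_r$ be the event that $w_r\in J$ and that the first $n_r+1$ of the
times $\bar\beta_k^r$ after $t_r$ all lie within $\eta$ of
$\mathscr R_{w_r}$. Then $P(\Gamma_r)\to0$.
\end{prop}

\textbf{Proof.} The set of pairs $(w,x)$ with $w\in J$ and
$x\in\mathscr R_w\cap[0,1]$ is compact. On it $g'(x)<0$, and
$\prod_{j<q}\lambda(f_w^j(x))>1$ by \eqref{e.signs}. We can therefore choose
$c_0>0$ and $0<\eta<\frac12\min J$ such that for all $w\in J$, distinct points
of $\mathscr R_w$ are more than $(\|\lambda\|+2)\eta$ apart, and
\begin{equation}\label{e.expansion}
\prod_{j=0}^{m-1}\lambda(y_j)\ge c_0e^{c_0m}
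\quad\text{if $x\in\mathscr R_w$ and $|y_j-f_w^j(x)|\le\eta$ for $0\le j<m$.}
\end{equation}

Let $C_1=1+\max J+\|a\|+\eta$, and let $\Gamma_r'$ be the part of $\Gamma_r$
on which $|Y^r(s)|\le\eta\sqrt r$ for $s\le C_1(n_r+2)$. By Lemma
\ref{l.restart}(i), $P(\Gamma_r\setminus\Gamma_r')\to0$. On $\Gamma_r'$ the
server does not idle during this time, and
\[
\bar W^r(t_r+s)=w_r+a(s)+r^{-1/2}Y^r(s)\in[\eta,C_1].
\]
Write the start times after $t_r$ as $t_r+b_j$, $j\ge0$. On $\Gamma'_r$,
\[
b_0=\langle\chi,\bar\sigma^r(t_r)\rangle,\qquad
b_{j+1}=f_{w_r}(b_j)+r^{-1/2}Y^r(b_j),\qquad b_j\le C_1(j+1)
\]
for $j\le n_r$. We take the first formula as the definition of $b_0$ off
$\Gamma_r'$ too, so that $b_0$ is $\mathscr G_r$-measurable.

When $w_r\in J$, let $x_0$ be the leftmost of the points of $\mathscr R_{w_r}$
nearest to $b_0$, and put $x_j=f_{w_r}^j(x_0)$ and $e_j=\sqrt r(b_j-x_j)$. On
$\Gamma_r'$ we have $|b_j-x_j|\le\eta$ for all $j\le n_r$. Indeed, this bound
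for $j$ gives $|b_{j+1}-x_{j+1}|\le(\|\lambda\|+1)\eta$, and then no other
point of $\mathscr R_{w_r}$ can be within $\eta$ of $b_{j+1}$. By the mean
value theorem, $e_{j+1}=\lambda_je_j+Y^r(b_j)$, where $\lambda_j$ is a value
of $\lambda$ between $x_j$ and $b_j$. Solving backwards gives
\begin{equation}\label{e.backwards}
e_i=\frac{e_{n_r}}{\lambda_i\cdots\lambda_{n_r-1}}
-\sum_{j=i}^{n_r-1}\frac{Y^r(b_j)}{\lambda_i\cdots\lambda_j}
\qquad\text{on }\Gamma_r' .
\end{equation}

Fix $i$. Since $|e_{n_r}|\le\eta\sqrt r$, the first term tends to zero by
\eqref{e.expansion}. By Lemma \ref{l.restart}(i), the expected absolute value
of the $j$th summand on $\Gamma_r'$ is $O(\sqrt{j+1}\,e^{-c_0(j-i)})$,
uniformly in $r$. Thus $e_i1_{\Gamma_r'}$ is tight. Using also Lemma
\ref{l.restart}(ii), we find that
\[
b_i-x_i,\qquad \lambda_i-\lambda(x_i),\qquad Y^r(b_i)-\tilde Y^r(x_i^+)
\]
all tend to zero in probability on $\Gamma_r'$.

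Given $\varepsilon>0$, choose $m\ge1$ so that for $i=0$, the terms with $j>m$
in \eqref{e.backwards} have total expected absolute value at most
$\varepsilon^2$ on $\Gamma'_r$. Put
\[
U_r=\sum_{j=0}^m\frac{\tilde Y^r(x_j^+)}{\lambda(x_0)\cdots\lambda(x_j)},
\qquad \Omega_r=\{w_r\in J,\ |b_0-x_0|\le\eta\}\in\mathscr G_r .
\]
Then \eqref{e.backwards} and Markov's inequality imply
\begin{equation}\label{e.anticoncentration}
\limsup_rP(\Gamma_r)\le\varepsilon+
\limsup_rP\bigl(\Omega_r\cap\{|e_0+U_r|\le2\varepsilon\}\bigr).
\end{equation}

Condition on $\mathscr G_r$. This fixes $e_0$ and $x_0,\dots,x_m$ and leaves
the law of $\tilde Y^r$ unchanged. On $\Omega_r$ the vector $(x_0,\dots,x_m)$
lies in a fixed bounded set, and $x_1\ge x_0+\min J\ge\eta$. Along any
convergent sequence of such vectors, the law of $U_r$ converges to a centered
normal law. The coefficients are positive and Brownian covariances are
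nonnegative, so the term $j=1$ shows that the limiting variance is at least
$s_0^2=\varsigma^2\Lambda(\eta)/\|\lambda\|^4$. Distribution functions
converge uniformly when the limit is continuous. Hence, whatever the values of
$e_0$, the right side of \eqref{e.anticoncentration} is at most
$\varepsilon+4\varepsilon/(s_0\sqrt{2\pi})$. Since $s_0$ does not depend on
$\varepsilon$, the proof is complete. \done

\section{Convergence to the limit}

Fix a sequence $r\to\infty$. By Proposition \ref{p.workload} and the extended
Skorohod coupling \cite[Corollary 6.12]{Ka}, we may realize all the models on
one probability space, each with its original law, so that $V^r\to V$ locally
uniformly almost surely. We first identify the orbit and then average over it.

\subsection{Selection of the orbit}

Fix $p/q$ and a sample point at which $V^r\to V$. Given batch indices $k_r$
and integers $j_r$, define
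\[
y_n^r=\Theta(\bar\beta^r_{k_r+nq}-np)-j_r,\qquad n\ge0,
\]
and put $y^r(t)=y_n^r$ when
$\bar\beta^r_{k_r+nq}\le rt<\bar\beta^r_{k_r+(n+1)q}$.

\begin{lem}\label{l.barrier}
Let $s_r\to s<t$, with $rs_r\ge\bar\beta^r_{k_r}$ and $V>0$ on $[s,t]$. Let
$c\le d$.
\begin{enumerate}
\item[(i)] If $\min_{[s,t]}V>\max_{[c,d]}\gamma$ and $y^r(s_r)\ge c$ for large
$r$, then $y^r(t)\ge d$ for large $r$.
\item[(ii)] If $\max_{[s,t]}V<\min_{[c,d]}\gamma$ and $y^r(s_r)\le d$ for
large $r$, then $y^r(t)\le c$ for large $r$.
\end{enumerate}
\end{lem}

\textbf{Proof.} For (i), choose $w$ strictly between $\max_{[c,d]}\gamma$ and
$\min_{[s,t]}V$. For large $r$ we have $V^r>w$ on a fixed neighborhood of
$[s,t]$. The workloads $\bar W^r$ are uniformly bounded up to time $r(t+1)$,
and hence so are the fluid scaled batch durations. Thus \eqref{e.recursion}
applies to all the relevant batches, and their number tends to infinity. By
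monotonicity,
\[
y^r_{n+1}+j_r\ge\Pi(y_n^r+j_r),\qquad
\Pi(\theta)=\Theta\bigl(f_w^q(\Theta^{-1}(\theta))-p\bigr).
\]
The map $\Pi$ is increasing, and $\Pi(\theta)-\theta$ is continuous with
period $q$. By \eqref{e.signs} it is positive on $[c,d]+\Z$, so it is at least
some $\delta>0$ there. Therefore $y_n^r\ge c$ implies
$y_{n+1}^r\ge(y_n^r\wedge d)+\delta$, and (i) follows. The proof of (ii) is
symmetric. \done

Taking $c=d$ shows that $y^r$ cannot pass downward through a point where
$\gamma<V$, or upward through a point where $\gamma>V$.

\begin{prop}\label{p.selection}
Fix $t>0$ and a regular locking interval $I$. On the event that $V(t)$ is
interior to $I$, the distance from $\bar\beta^r(rt)$ to $O(\theta(t))$ tends
to zero in probability.
\end{prop}

\textbf{Proof.} Apply Proposition \ref{p.escape} with $t_r=\lfloor rs\rfloor$,
for all rational $s>0$ and all admissible $J$ with rational endpoints. Every
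subsequence has a further one along which, almost surely, each of these
countably many sequences of events occurs only finitely often. It suffices to
prove almost sure convergence along it. We may also assume that no critical
value of $\gamma$ equals $V(t)$ or is a local extreme value of $V$, since a
fixed positive number has these properties with probability zero.

Let $\tau$ be the last time before $t$ at which $V$ is at an endpoint of $I$.
Suppose that $V(\tau)=\min I$; the other case is symmetric. We will choose
$k_r$ and $j_r$, and then carry the following assertion forward in time:
\begin{equation}\label{e.trapped}
\text{$y^r(s)$ lies in the branch current at time $s$, for all large $r$.}
\end{equation}

\textbf{Entering the interval.} Let $[c,d]$ be the first branch, so
$c=\theta_-$. By regularity, a level $w$ slightly above $\min I$ is not
critical, and $\gamma=w$ has exactly two solutions modulo one. We may write
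them as $\theta'$ and $\theta''$, where
\[
\theta'<c<\theta''<d<\theta'+1,
\]
with $\gamma<w$ on $(\theta',\theta'')$ and $\gamma>w$ on
$(\theta'',\theta'+1)$. In particular $\mathscr R_w=O(\theta')$. Choose a
rational $s_0\in(\tau,t)$, before any switch, such that $w=V(s_0)$ is a level
of this kind. Choose $J$ with $w$ in its interior.

Since $w_r\to w$, the sets $\mathscr R_{w_r}$ converge to $\mathscr R_w$ in
Hausdorff distance. As $\Gamma_r$ eventually fails, there are start times
$\bar\beta^r_{k_r}=rs_0+O(r^{1/4})$ at distance at least $\eta/2$ from
$O(\theta')$. So for some $\eta'>0$ and suitable integers $j_r$,
\[
y_0^r\in[\theta'+\eta',\theta'+1-\eta'].
\]
Decrease $\eta'$ so that this interval contains $[c,d]$. Apply Lemma
\ref{l.barrier}(i) to $[\theta'+\eta',c]$ and Lemma \ref{l.barrier}(ii) to
$[d,\theta'+1-\eta']$. By continuity of $V$, we obtain \eqref{e.trapped} for
all $s>s_0$ close enough to $s_0$.

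\textbf{Passing a switch.} While $[c,d]$ is current and
$\gamma(c)<V<\gamma(d)$, Lemma \ref{l.barrier} applied to the points $c$ and
$d$ preserves \eqref{e.trapped}. Suppose that the next switch occurs at
$s_*<t$ and leads to a branch $[c',d']$ on the right. The selection rule
implies
\[
\gamma(c)\vee\gamma(c')<V(s_*)=\gamma(d)=\max_{[c,c']}\gamma<\gamma(d').
\]
Choose $s_1<s_*<s_4<t$ such that \eqref{e.trapped} holds at $s_1$ and
$\gamma(c)\vee\gamma(c')<V<\gamma(d')$ on $[s_1,s_4]$. We have $V<\gamma(d)$
just before $s_*$, and $\gamma(d)$ is not a local maximum value of $V$. So
$V>\gamma(d)$ on some interval $[s_2,s_3]\subset(s_*,s_4)$ with $s_2<s_3$.

Lemma \ref{l.barrier} at the points $c$ and $d'$ shows that $y^r(s_2)$ and
$y^r(s_3)$ lie in $[c,d']$ for large $r$. Applied to $[c,c']$ over the times
$[s_2,s_3]$, it then gives $y^r(s_3)\ge c'$. Thus \eqref{e.trapped} holds at
$s_3$. Switches to the left are symmetric.

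\textbf{Locating the orbit.} There are finitely many switches before $t$ and
none at $t$, so \eqref{e.trapped} holds for all $s<t$ close to $t$. Let
$[c,d]$ be the current branch at $t$. For small $\varepsilon>0$, apply Lemma
\ref{l.barrier} to $[c,\theta(t)-\varepsilon]$ and to
$[\theta(t)+\varepsilon,d]$, over a sufficiently short interval $[s,t]$. This
shows that $y^r(t)\to\theta(t)$. Finally, $\bar\beta^r(rt)$ is reached from
the start time recorded in $y^r(t)$ by fewer than $q$ steps of
\eqref{e.recursion}, at levels tending to $V(t)$. The map $f_{V(t)}$ is
Lipschitz and preserves $O(\theta(t))$, so the result follows. \done

\subsection{Averaging over the orbit}

We now prove the convergence in Theorem \ref{t.limit}. Suppose first that $G$
is bounded, and put
\[
G_M^r(t)=\frac1M\int_{rt}^{rt+M}G(\bar\sigma^r(s),\bar\mu^r(s))\,ds .
\]
Fix $t>0$ and write $w=V(t)$. Since $w$ has a density, almost surely on
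$\{\psi(w)\ne0\}$ either $\rho(w)$ is irrational or $w$ is interior to a
regular locking interval. Put $\mathscr X=\R$ in the first case and
$\mathscr X=O(\theta(t))$ in the second. Let $\Delta_M$ be the corresponding
double supremum in Lemma \ref{l.averages}. We claim that for fixed $M$,
\begin{equation}\label{e.local}
\bigl(|G_M^r(t)-G^*(t)|-\Delta_M\bigr)^+\to0
\quad\text{in probability on }\{\psi(w)\ne0\}.
\end{equation}

After passing to a subsequence, we may assume almost sure convergence in
Proposition \ref{p.selection} for every regular $I$, and in Lemma
\ref{l.restart}(iii) with $t_r=(\lfloor rt\rfloor-i)^+$ for every integer
$i\ge0$. Fix such a sample point. Any further subsequence has a subsequence
along which
\[
\bar\beta^r(rt)-\lfloor rt\rfloor\to x\in\mathscr X,\qquad
rt-\lfloor rt\rfloor\to y\in[x,f_w(x)].
\]
By \eqref{e.recursion} and the invertibility of $f_w$, the neighboring start
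times, less $\lfloor rt\rfloor$, converge to $x_j=f_w^j(x)$ for $j\ge-1$. For
$j\ge0$, the corresponding scaled batch profiles therefore converge to
\[
\alpha(\Lambda(x_j)-\Lambda(x_{j-1}))\nu=\alpha L_j\nu .
\]
By Lemmas \ref{l.restart}(iii) and \ref{l.psi}, the scaled state at time
$\lfloor rt\rfloor+s$ converges to $\Phi_{w,x}(s)$ for every $s>x$ other than
the $x_j$. So $G^r_M(t)\to M^{-1}\int_y^{y+M}G(\Phi_{w,x}(s))\,ds$, which
proves \eqref{e.local}.

Since $\Delta_M\to0$ and all terms are bounded, Fatou's lemma and dominated
convergence give, for each $t_1>0$,
\[
\lim_{M\to\infty}\limsup_{r\to\infty}
\E\int_0^{t_1}|\psi(V(t))|\,|G_M^r(t)-G^*(t)|\,dt=0 .
\]
Now $G_M^r(t)$ is the average of $G^r$ over $[t,t+M/r]$, and $\psi(V^r)$
converges locally uniformly to the continuous function $\psi(V)$. By Fubini's
theorem, for fixed $M$,
\[
\int_0^\cdot\psi(V^r(t))G^r(t)\,dt-\int_0^\cdot\psi(V(t))G_M^r(t)\,dt\to0
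\]
locally uniformly. The last two displays prove the convergence for bounded
$G$.

For $S$ and $Z$, note that a job stays no longer than the remainder of one
batch plus the whole of the next. So every job present at a fluid time
$s\le rt_1$ arrived within the preceding $2\sup_{[0,rt_1]}\bar W^r$ units of
fluid time. This quantity is tight, and so is
$r^{-1}\sup_{z\le r\Lambda(rt_1)}|N(z)-\alpha z|$, by the functional central
limit theorem for $N$. Hence $\sup_{[0,t_1]}Z^r$ is tight. Since also
$S\le Z\le2\alpha(w+\|a\|)$ on fluid paths, the result follows by applying the
bounded case to $S\wedge m$ and $Z\wedge m$ and letting $m\to\infty$. \done

\section{Construction of the examples}

The constructions rest on the observation that $T$ and $\gamma$ can be
prescribed separately. The first controls the batch durations and the second
controls the selection rule.

\begin{lem}\label{l.realize}
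Let $T$ be an increasing smooth diffeomorphism of $\R$ with $T(x+1)=T(x)+1$
and $T^q(x)=x+p$, and put $\Theta=\sum_{j=0}^{q-1}T^j$. Let $\varphi$ be
smooth with period one, and suppose that $\lambda=(T-\varphi\circ\Theta)'$ is
positive. Then $\lambda\in\mathscr L$, and the construction of Section
\ref{s.fluid} at $p/q$ returns this $T$, with $\gamma=\varphi+C$ for a
constant $C$. Every rate has this form, with its own $T$ and $\varphi=\gamma$.
\end{lem}

\textbf{Proof.} Clearly $\lambda$ has period one and integral one, and
\begin{equation}\label{e.realize}
f_w=T-\varphi\circ\Theta+w-C
\end{equation}
for some $C$. The function $\varphi\circ\Theta$ is constant on the $T$-orbit
of any point $x$. So for $w=C+\varphi(\Theta(x))$, the maps $f_w$ and $T$
agree on that orbit, and $f_w^q(x)=x+p$. This identifies $g$ and $T$. For the
last statement, differentiate $T(x)=x+a(x)+\gamma(\Theta(x))$. \done

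On the orbit $O(\theta)$, the value of $D$ is the smooth function
\[
D(\theta)=\frac1p\sum_{j=0}^{q-1}\bigl(T^{j+1}(x)-T^j(x)\bigr)^2,
\qquad x=\Theta^{-1}(\theta),
\]
which depends only on $T$. Call the function $\gamma$ of a regular locking
interval an \emph{$n$-staircase} if it has $n$ branches $[c_i,d_i]$ and
\[
\max_i\gamma(c_i)<\gamma(d_1)<\dots<\gamma(d_n).
\]
For $w\in J_0=(\max_i\gamma(c_i),\gamma(d_1))$, let $\theta_i(w)$ be the point
of level $w$ on the $i$th branch.

\begin{lem}\label{l.staircase}
Suppose that $\gamma$ is an $n$-staircase and that the numbers
$D(\theta_i(w))$, $1\le i\le n$, are distinct for each $w$ in a nonempty open
interval $J\subset J_0$. Then $\lambda$ has $n$-fold hysteresis on $J$, with
$D_i=D\circ\theta_i$.
\end{lem}

\textbf{Proof.} Let $w_1$ be the midpoint of $J$, and choose
$w_i\in(\gamma(d_{i-1}),\gamma(d_i))$ for $i\ge2$. Consider the piecewise
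linear path through $(0,0)$, $(t/4,w_i)$, and $(t/2,w_1)$. With positive
probability, $V$ stays in any given uniform neighborhood of this path.

If the neighborhood is small, then $V$ stays below $\gamma(d_i)$, so it enters
the locking interval only from below. For $i\ge2$ it also passes
$\gamma(d_1),\dots,\gamma(d_{i-1})$, and it remains above $\max_j\gamma(c_j)$
after first reaching $\gamma(d_1)$. So the $i$th branch is current at time
$t/2$, and $V(t/2)\in J$. Brownian motion killed on leaving $J$ has a positive
transition density. Hence with positive conditional probability, $V$ stays in
$J$ during $[t/2,t]$ and ends in a given set $H\subset J$ of positive measure.
No switch occurs in that time. \done

\subsection{An explicit rate}

Let $\varepsilon,\delta>0$ satisfy $2\pi\varepsilon+16\pi\delta<1$, and define
$\lambda=\Lambda'$ by
\begin{equation}\label{e.explicit}
\Lambda(y+\varepsilon\sin2\pi y)=
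y-\varepsilon\sin2\pi y-\delta(\cos4\pi y+\cos12\pi y-2).
\end{equation}
This rate is analytic and tends to $1$ in $\mathscr L$ as
$\varepsilon,\delta\to0$. Put $h(y)=y+\varepsilon\sin2\pi y$ and
$T(h(y))=h(y+\frac12)$. Then $p/q=1/2$ and $\Theta(h(y))=2y+\frac12$. Lemma
\ref{l.realize} applies with
\[
\varphi(\theta)=-\delta(\cos2\pi\theta+\cos6\pi\theta),\qquad
D(\theta)=\tfrac12+8\varepsilon^2\cos^2\pi\theta .
\]
In terms of $u=\cos2\pi\theta$ we have $\varphi=\delta(2u-4u^3)$. So $I_{1/2}$
is regular with rising arc $[0,\frac12]$. On this arc $\varphi/\delta$ rises
from $-2$ to $4/(3\sqrt6)$, falls to $-4/(3\sqrt6)$, and rises to $2$, while
$D$ is strictly decreasing. By Lemma \ref{l.staircase}, the rate
\eqref{e.explicit} has two-fold hysteresis.

A pure sinusoid would not reveal the effect. For
$\lambda(t)=1+b\cos2\pi t$ with $0<|b|<1$, each $f_w$ has at most two periodic
orbits modulo one \cite{Ya}. So each $\gamma$ is analytic and takes no value
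more than twice per period. The rate is therefore regular with one branch per
locking interval, and $G^*(t)$ is a function of $V(t)$.

\subsection{Generic rates}

\textbf{Completion of the proof of Theorem \ref{t.limit}.} Let
$\mathscr U_{p/q}$ be the set of rates for which $\gamma$, as a function on
$\R/\Z$, has only nondegenerate critical points and takes distinct values at
them. By the implicit function theorem, $\gamma$ and $D$ depend continuously
on $\lambda$ in the $C^2$ norm. So $\mathscr U_{p/q}$ is open. It is also
dense, since by Lemma \ref{l.realize} we may keep $T$ and replace $\gamma$, up
to a constant, by any nearby smooth function. Every rate in the dense
$G_\delta$ set $\bigcap_{p/q}\mathscr U_{p/q}$ is regular. \done

\textbf{Proof of Theorem \ref{t.generic}.} Let $\mathscr V_n$ be the set of
rates such that, for some $p/q$, we have $\lambda\in\mathscr U_{p/q}$, the
function $\gamma$ is an $n$-staircase, and $D'\ne0$ on the rising arc. This
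set is open, and its members have $n$-fold hysteresis by Lemma
\ref{l.staircase}.

For density, fix $\lambda_0\in\mathscr L$ and choose $w$ with
$\rho(w)=\omega=(\sqrt5-1)/2$. Herman's theorem \cite{He} states that a
$C^\infty$ circle diffeomorphism with this rotation number is $C^\infty$
conjugate to the rotation. Thus $f_w(h(y))=h(y+\omega)$ for an increasing
smooth diffeomorphism $h$ that commutes with integer translations. Define
$T(h(y))=h(y+p/q)$, with $q\ge2$. Then $T'$ is as close to $\lambda_0$ as we
wish if $p/q$ is close to $\omega$.

We may assume that $D$ is not constant. If it is, replace $h$ by
$h+\varepsilon k$, where $k$ is smooth with period one, $k(0)=1$, and
$k(i/(2q))=0$ for $0<i<2q$. The orbit corresponding to $y=1/(2q)$ is
unchanged. On the orbit corresponding to $y=0$, the duration $L_0$ decreases
by $\varepsilon$ and $L_{q-1}$ increases by $\varepsilon$. So $pD$ changes
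there by $2\varepsilon(L_{q-1}-L_0)+2\varepsilon^2$, which is nonzero for all
small $\varepsilon\ne0$.

Choose a short closed arc on which $D'\ne0$. Let $\varphi$ be an $n$-staircase
having this as its rising arc, with nondegenerate critical points and distinct
critical values. For small $\delta>0$, Lemma \ref{l.realize} shows that
$(T-\delta\varphi\circ\Theta)'\in\mathscr V_n$. This proves density.

Finally, let $\lambda$ have $n$-fold hysteresis on $J$, and suppose that
\eqref{e.collapse} holds along a subsequence. Take $\psi$ continuous, positive
on $J$, and zero elsewhere. The processes $\int_0^\cdot S^r$ are
nondecreasing, so the Stieltjes integrals of $\psi(V^r)$ against them
converge, jointly with $V^r$, to $\int_0^\cdot\psi(V)z(V)\,dt$. By Theorem
\ref{t.limit} they also converge to $\int_0^\cdot\psi(V)S^*\,dt$. Both limits
are functionals of $V$, so they agree almost surely. Thus for almost every
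$t$, we have $S^*(t)=z(V(t))$ almost surely on $\{V(t)\in J\}$. But one of the
sets $\{w\in J:z(w)\ne\alpha\kappa D_i(w)\}$, $i=1,2$, has positive measure,
which contradicts hysteresis. When $\kappa\ne1/2$, the same argument applies
to $Z$ by \eqref{e.means}. \done

\subsection{The best constants}

\textbf{Proof of Theorem \ref{t.sharp}(i).} Write $D=D(w,x)$ and
$\tilde D=D(w,x')$. Replacing $x'$ by another point of its two-sided orbit, we
may assume that $x\le x'<f_w(x)$. Since $f_w$ is increasing, the two orbits
interlace: $x_j\le x_j'<x_{j+1}$. Therefore
\begin{gather*}
(x_{j+1}-x_j)^2\le2(x_j'-x_j)^2+2(x_{j+1}-x_j')^2,\\
(x_{j+1}-x_j')^2+(x_{j+1}'-x_{j+1})^2\le(x_{j+1}'-x_j')^2 .
\end{gather*}
Summing over $j$ gives $D\le2\tilde D$, which is the bound for $\bar S$.

For $\bar Z$, label the orbits so that $\tilde D\le D$. By \eqref{e.means},
\[
\frac{\bar Z(w,x')}{\bar Z(w,x)}=1-(\kappa-\tfrac12)\,
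\frac{D-\tilde D}{w+\bar a+(\kappa-\frac12)D}.
\]
In the last fraction the numerator lies in $[0,D/2]$, and the denominator is
at least $\kappa D$ by \eqref{e.waiting}. So the ratio lies between $1$ and
$(1+2\kappa)/(4\kappa)$, and hence in $[1/K,K]$. \done

In the extremal examples, nearly all the work of each period arrives in one
short burst. On one orbit the whole burst is served as a single batch. On the
other, the gate opens during the burst and splits it in half.

\medskip
\textbf{Proof of Theorem \ref{t.sharp}(ii).} Let $0<b<1/2$. Choose an
increasing smooth diffeomorphism $h$, commuting with integer translations,
with $h(0)=0$ and $h(\frac12)=b$. Define $T(h(y))=h(y+\frac12)$, so that
$p/q=1/2$. As $y$ goes from $0$ to $\frac12$, the duration
$h(y+\frac12)-h(y)$ goes from $b$ to $1-b$. So there are labels
$\theta_1<\theta_2<\theta_1+1$ with
\[
D(\theta_1)=b^2+(1-b)^2,\qquad D(\theta_2)=\tfrac12 .
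\]
Choose $c_1<\theta_1<d_1<c_2<\theta_2<d_2<c_1+1$. Let $\varphi$ be smooth with
period one and vanish at $\theta_1$ and $\theta_2$. Require its only critical
points modulo one to be $c_1,d_1,c_2,d_2$, all nondegenerate, with values
$-2,1,-1,2$. For small $\delta>0$, the rate $(T-\delta\varphi\circ\Theta)'$
has the $2$-staircase $\gamma=\delta\varphi+C$. Its branches pass through
$\theta_1$ and $\theta_2$ at the common level $w=C\in J_0$.

To find the mean workload at this level, put $k(x)=T(x)-x$. Since
$T^{-1}=T-1$, the substitution $s=T(x)$ and periodicity give
\[
\int_0^1k-1=\int_0^1(T^{-1}(s)-s)\,ds=-\int_0^1k(1+k')=-\int_0^1k .
\]
So $\int_0^1k=\frac12$, and \eqref{e.realize} yields
$|w+\bar a-\frac12|\le2\delta$. By \eqref{e.means}, as $b$ and $\delta$ tend
to zero, the pairs $(\bar S,\bar Z)$ on the two orbits tend to
\[
(\alpha\kappa,\ \alpha\kappa)\qquad\text{and}\qquad
\Bigl(\frac{\alpha\kappa}2,\ \frac{\alpha(1+2\kappa)}4\Bigr).
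\]
Fix $b$ and $\delta$ so that the two values of $D$ differ and the two ratios
exceed $2-\varepsilon$ and $K-\varepsilon$. These strict inequalities and the
staircase persist for all nearby rates and levels. Regular rates are dense, so
one of these nearby rates is regular, and Lemma \ref{l.staircase} completes
the proof. \done

\end{document}
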